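# The Price of Unknown Subgroups in Moment-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A moment model may hold with different parameters on unknown regions of the covariate space. We determine how accurately those parameters can be estimated. There are $K$ separated, strongly identified regimes with non-vanishing shares, and $d$ covariates with a density bounded above and below. Both $K$ and $d$ are fixed. The regions may have any shape, subject to a bound $S$ on their boundary area. An estimator that multiplies moment functions across neighboring observations, and never classifies them, attains an explicit rate with three phases. This rate is minimax up to constants in a class that includes linear instrumental variables and smooth, nondegenerate, exactly identified models. In that class, consistent estimation is possible exactly when $S^d=o(n^{1+1/(2K-2)})$. For regime means, honest trees and forests with nonnegative weights can be slower by a power of $n$, whatever their splitting rule. For two classes of overidentified models and $S^d\le n$, we also find the exact local rate.

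**Keywords:** GMM; Moment Trees; Subgroup Analysis; Minimax Estimation

## 1 Introduction

An empirical researcher who suspects that a model's parameters differ across subgroups seldom knows what the subgroups are. Asher, Nekipelov, Novosad, and Ryan (2016) propose to learn them with a *moment tree*: one part of the sample partitions the covariate space, and another fits the moment conditions on the resulting groups. They argue that the partition is learned fast enough for the search to be ignored, as happens in threshold regression (Chan, 1993). For growing trees they give only a condition for consistency. This leaves open what the search costs when the true partition is complicated, and whether estimating the partition is then the right approach.

A simple example shows that there is an alternative. Suppose that $E[Y\mid Z]$ equals $\theta_1$ on an unknown region and $\theta_2$ elsewhere. If two observations belong to the same regime, *whichever one it is*, then

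$$E[(Y_1-\theta_1)(Y_2-\theta_2)\mid Z_1,Z_2]=0. \tag{1.1}$$

The outcome of a third neighbor serves as an instrument. A random sample contains some pairs that are much closer together than the typical spacing, and such pairs rarely straddle a boundary. Equation (1.1) can therefore be accurate at a resolution at which the regions cannot be learned.

We extend this idea to nonlinear moment models with $K$ regimes and show that it is optimal. Let $S$ bound the area of the boundaries between regimes in $[0,1]^d$. With one covariate, $S$ bounds the number of splits. Put $\lambda=S^d/n$ and

$$
r_n=\begin{cases}
n^{-1/2}, & \lambda\le n^{-d/2},\\[2pt]
\left(\lambda^{K-1}/n\right)^{\frac1{2+d(K-1)}}, & n^{-d/2}\le\lambda\le1,\\[2pt]
\min\Big\{1,\left(\lambda^{2K-2}/n\right)^{\frac1{2+d(K-1)}}\Big\}, & \lambda\ge1.
\end{cases} \tag{1.2}
$$

Under Assumptions 1–3 below, our estimator has risk $O(r_n)$. These assumptions require separated, strongly identified regimes with non-vanishing shares and a covariate density bounded above and below. They do not require propensity scores, first stages or error distributions to be smooth in the covariates. If the model also contains a line segment of distributions (Assumption 4), no estimator does better.

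For such models, root-$n$ estimation is possible exactly when $S=O(n^{1/d-1/2})$. Beyond that point the number of regimes enters the exponent. With one covariate and two regimes, the parameters remain estimable up to $o(n^{3/2})$ splits, although most leaves may contain no observation. Table 1 compares (1.2) with the lower bound that we prove for honest forests.

**Table 1: Estimation error for regime means**

| $d$ | $K$ | $S$ | Minimax rate | Lower bound for honest forests, up to $n^{o(1)}$ |
|---|---|---|---|---|
| 1 | 2 | $n^{3/4}$ | $n^{-5/12}$ | $n^{-1/4}$ |
| 1 | 3 | $n^{3/4}$ | $n^{-3/8}$ | $n^{-1/4}$ |
| 1 | 2 | $n$ | $n^{-1/3}$ | $1$ |
| 1 | 2 | $n^{5/4}$ | $n^{-1/6}$ | $1$ |
| 4 | 2 | constant | $n^{-1/3}$ | $n^{-1/4}$ |

The literature on trees mostly studies leaf averages, pointwise effects or prediction (Wager and Walther, 2015; Athey and Imbens, 2016; Athey, Tibshirani, and Wager, 2019). Xie, Giorgio, and Wang (2026) pool parameters across the leaves of optimal trees and bound prediction risk. Cattaneo, Klusowski, and Yu (2025) prove accuracy limits for greedy causal trees, whereas our forest bound covers every splitting rule. Yang (2026) corrects GMM for nonparametrically estimated types by smoothing the classifier. To our knowledge, the minimax rate for the regime parameters was not previously known.

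Our ingredients have precedents. Multiplying residuals to eliminate a label is the device behind generalized principal component analysis (Vidal, Ma, and Sastry, 2005). The role of $2K-1$ repeated measurements is classical for mixtures (Teicher, 1963; Vandermeulen and Scott, 2019), as is moment matching (Lindsay, 1989; Heinrich and Kahn, 2018). Unusually close pairs drive optimal variance estimation under random design (Robins, Li, Tchetgen, and van der Vaart, 2008; Shen, Gao, Witten, and Han, 2020; Aronow and Lopatto, 2026). For $K=2$, $d\ge2$ and fixed $S$, our exponent equals theirs at smoothness $1/2$. Our contribution is to manufacture the repeated measurements at two spatial scales, and to prove that this is optimal across all three phases.

Section 2 defines the estimator, and Section 3 bounds its risk. Section 4 proves the lower bounds. Section 5 treats overidentification and unknown $K$ or $S$. Section 6 concludes.

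## 2 The Estimator

We observe $n$ independent copies of $(Y,Z)$. The splitting variables $Z$ lie in $[0,1]^d$, and $Y$ collects outcomes, regressors and instruments. The moment function $\rho(y,t)\in\mathbb R^q$ is known, with $t$ in a compact convex set $\Theta\subset\mathbb R^p$ that has nonempty interior. Write $m(z,t)=E[\rho(Y,t)\mid Z=z]$.

An unknown measurable function $g$ divides the cube into $K\ge2$ regimes $\mathcal Z_l=\{g=l\}$, and

$$m(z,\theta_l^0)=0\quad\text{for } z\in\mathcal Z_l .$$

Since the labels are arbitrary, the loss is the distance

$$\Delta(\theta,\theta^0)=\min_{\sigma}\max_l\|\theta_{\sigma(l)}-\theta_l^0\|,$$

where $\sigma$ ranges over permutations.

First, draw a Poisson number with mean $\nu=n/2$ and keep that many observations. This only serves to make disjoint regions independent. If the draw exceeds $n$, return an arbitrary value.

Second, divide $[0,1]^d$ into *coarse* cubes of side $H$, and divide these into *fine* cubes of side $h$. Both $1/H$ and $H/h$ are integers. Call a coarse cube $B$ *usable* if it contains exactly $2K-1$ observations and the first $K$ of them, in sample order, lie in one fine cube. Denote their $Y$ values by $Y_{B,1},\dots,Y_{B,2K-1}$.

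Third, for $\theta\in\Theta^K$ and $\vartheta\in\Theta^{K-1}$, form the tensor

$$
\widehat T(\theta,\vartheta)=\frac1N\sum_{B\text{ usable}}\ \bigotimes_{j=1}^{K}\rho(Y_{B,j},\theta_j)\otimes\bigotimes_{j=1}^{K-1}\rho(Y_{B,K+j},\vartheta_j),
\qquad
N=\frac{\nu^{2K-1}(hH)^{d(K-1)}}{(2K-1)!}.
$$

The estimator $\widehat\theta$ minimizes $\sup_\vartheta\|\widehat T(\theta,\vartheta)\|$ over $\Theta^K$, to within $N^{-1/2}$. All norms are Euclidean.

The first $K$ factors generalize (1.1). They must come from a single regime with probability close to one, because any failure creates bias. The other $K-1$ factors are instruments. They need only be relevant, so they can be taken from farther away.

## 3 Econometric Theory

### 3.1 The model

Fix $c_0\in(0,1)$. Constants $c,C>0$ may depend on $d,K,\rho,\Theta,c_0$ and on objects fixed in the hypotheses, but never on $n$ or $S$. We write $|A|$ for volume.

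**ASSUMPTION 1.** *The density $f$ of $Z$ lies in $[c_0,1/c_0]$. Each regime has $|\mathcal Z_l|\ge c_0$, and $\|\theta^0_l-\theta^0_j\|\ge c_0$ for $l\ne j$.*

**ASSUMPTION 2.** *(i) The class $\{\rho(\cdot,t):t\in\Theta\}$ is pointwise measurable, with a fixed envelope $F\ge1$ satisfying $E[F(Y)^2\mid Z]\le1/c_0$. For every finitely supported law $Q$ and $0<\epsilon\le1$, it is covered by $(C/\epsilon)^C$ balls of $L^2(Q)$ radius $\epsilon\|F\|_{L^2(Q)}$.*

*(ii) For every $l$ and $t\in\Theta$ there is a unit vector $a_l(t)$ such that, for all $z\in\mathcal Z_l$,*

$$c_0\|t-\theta_l^0\|\le a_l(t)'m(z,t),\qquad \|m(z,t)\|\le\|t-\theta_l^0\|/c_0 .$$

By the separating hyperplane theorem, the first inequality in (ii) says that every reweighting of regime $l$ strongly identifies $\theta_l^0$. This quantifies the requirement of Asher et al. (2016) that any leaf inside a regime identify its parameter. The vectors $a_l(t)$ need not be known. In least squares, (ii) holds if the eigenvalues of the conditional Gram matrix are bounded above and below. In scalar instrumental variables, it holds if the first stage is bounded and has one sign, away from zero. We do not require $\rho$ to be differentiable.

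**ASSUMPTION 3.** *For every $x\in\mathbb R^d$,*

$$\big|\{z:\ z,\,z+x\in[0,1]^d,\ g(z)\ne g(z+x)\}\big|\le S\|x\| .$$

For an axis-parallel or oblique tree, this holds with $S$ equal to the total area of the faces that separate different regimes. Indeed, the segment from $z$ to $z+x$ must cross such a face. A tree with $s$ leaves of bounded aspect ratio has $S\le Cs^{1/d}$.

Our model differs from that of Asher et al. (2016) in two ways. The regimes need not be convex or connected. They must, however, exhaust the support, so there is no zone in which regimes mix.

Let $\mathcal P(S)$ be the set of distributions satisfying Assumptions 1–3, and let

$$R_n(S)=\inf_{\widetilde\theta}\sup_{P\in\mathcal P(S)}E_P\,\Delta(\widetilde\theta,\theta^0).$$

Throughout, $S\ge2K$.

### 3.2 The risk of the estimator

Let $z$ be uniform on $[0,1]^d$, and let $z'$ be uniform on the grid cube of side $h$ that contains $z$. Define the *impurity* $\iota(h)=\Pr(g(z)\ne g(z'))$. If $p_l(z)$ is the fraction of that cube in regime $l$, then $\iota(h)=1-\sum_l\int p_l^2$. Jensen's inequality therefore gives $\iota(h)\le\iota(H)$.

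The following bound holds for every measurable partition.

**LEMMA 1.** *Under Assumptions 1 and 2 there is $c_1>0$ such that, if $nH^d\le1$ and $\iota(H)\le c_1$, then*

$$E\,\Delta(\widehat\theta,\theta^0)\le C\{\iota(h)+N^{-1/2}\}.$$

*Proof:* The Poisson draw exceeds $n$ with probability at most $e^{-cn}\le CN^{-1/2}$, and the loss is bounded. We may therefore work with an untruncated Poisson sample. Put $T=E\widehat T$.

*Sampling error.* The coarse cubes contribute independently. The products in $\widehat T$ have envelope $F_B=\prod_jF(Y_{B,j})$ and polynomial covering numbers. To see the latter, approximate one factor at a time, under the law reweighted by the squared envelopes of the other factors. Symmetrization and the entropy integral (van der Vaart and Wellner, 1996, Lemma 2.3.6 and Corollary 2.2.8) give

$$E\sup_{\theta,\vartheta}\|\widehat T-T\|\le\frac CN\Big(E\sum_{B\text{ usable}}F_B^2\Big)^{1/2}\le CN^{-1/2}, \tag{3.1}$$

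because the expected number of usable cubes is at most $CN$.

*The mean.* Let $z_1$ be uniform on $[0,1]^d$. Given $z_1$, draw $z_2,\dots,z_K$ uniformly from its fine cube and $z_{K+1},\dots,z_{2K-1}$ uniformly from its coarse cube $B$, all independently. The Poisson probabilities give

$$T(\theta,\vartheta)=E\Big[W\bigotimes_{j=1}^Km(z_j,\theta_j)\otimes\bigotimes_{j=1}^{K-1}m(z_{K+j},\vartheta_j)\Big], \tag{3.2}$$

where $W=\exp(-\nu\int_Bf)\prod_jf(z_j)$ lies in $[c,C]$.

If $z_1,\dots,z_K$ all lie in regime $l$, the $l$th factor vanishes at $\theta=\theta^0$. These points fail to share a regime with probability at most $K\iota(h)$. Hence

$$\sup_\vartheta\|T(\theta^0,\vartheta)\|\le C\iota(h). \tag{3.3}$$

*Identification.* Define

$$G(\theta)=\max_l\prod_{j=1}^K\|\theta_j-\theta_l^0\| .$$

We claim that $G(\theta)\ge c\Delta(\theta,\theta^0)$. If $G(\theta)\ge(c_0/3)^K$, this follows because $\Theta$ is bounded. Otherwise each $\theta_l^0$ has some $\theta_j$ within $c_0/3$. By separation this assignment is a bijection, and the other $K-1$ factors in each product are at least $2c_0/3$. This proves the claim.

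Let $l$ attain the maximum in $G(\theta)$, and let $\vartheta$ list the true parameters other than $\theta_l^0$. Take the inner product of (3.2) with the unit tensor $\bigotimes_ja_l(\theta_j)\otimes\bigotimes_ja_l(\vartheta_j)$. There are four cases.

1. All $2K-1$ points lie in regime $l$. This has probability at least $c_0-2K\iota(H)$, and the integrand is at least $cG(\theta)$.
2. All points lie in one other regime. Then one instrument factor is zero.
3. The first $K$ points share a regime, but some other point lies outside it. This has probability at most $K\iota(H)$. The integrand is at most $CG(\theta)$ in absolute value, by Assumption 2(ii) and the choice of $l$.
4. The first $K$ points do not share a regime. This contributes at most $C\iota(h)$ in absolute value.

For small enough $c_1$, the first case dominates the third, and

$$\sup_\vartheta\|T(\theta,\vartheta)\|\ge c\Delta(\theta,\theta^0)-C\iota(h). \tag{3.4}$$

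By the definition of $\widehat\theta$,

$$\sup_\vartheta\|T(\widehat\theta,\vartheta)\|\le\sup_\vartheta\|T(\theta^0,\vartheta)\|+2\sup_{\theta,\vartheta}\|\widehat T-T\|+N^{-1/2}.$$

Combine this with (3.1), (3.3) and (3.4). *Q.E.D.*

Write $e_n=\min\{1,\lambda^{1/d}\}$. This is the order of our bound on impurity at the typical spacing $n^{-1/d}$ of the sample.

**THEOREM 1.** *There are side lengths $h,H$, depending only on $n$, $S$ and the constants of the model, such that*

$$\sup_{P\in\mathcal P(S)}E_P\,\Delta(\widehat\theta,\theta^0)\le Cr_n .$$

*Proof:* By Assumption 3,

$$\iota(h)\le h^{-d}\int_{[-h,h]^d}S\|x\|\,dx\le CSh .$$

Take $1/H=\lceil\max\{n^{1/d},C_1S\}\rceil$, with $C_1$ large enough that $\iota(H)\le c_1$. Then $SH\asymp e_n$ and

$$N\asymp\frac{n\,(Sh)^{d(K-1)}}{(\lambda\max\{1,\lambda\})^{K-1}} .$$

If $\lambda\le n^{-d/2}$, take $h=H$. Then $N\asymp n$ and $Sh\le Cn^{-1/2}$. If $r_n=1$, the claim follows because the loss is bounded. In the remaining cases $r_n\le e_n$, and we take $H/h=\lceil e_n/r_n\rceil$. Then $Sh\asymp r_n$ and $N\asymp r_n^{-2}$. Lemma 1 completes the proof. *Q.E.D.*

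## 4 Lower Bounds for General Estimators and for Forests

### 4.1 General estimators

Call a law $Q$ of $Y$ *admissible with parameter* $t_0$ if $E_QF^2\le1/c_0$ and

$$c_0\|t-t_0\|\le\|E_Q\rho(Y,t)\|\le\|t-t_0\|/c_0\quad\text{for all }t\in\Theta .$$

**ASSUMPTION 4.** *There are laws $dP_u=(1+u\varphi)\,dP_0$, for $|u|\le1/2$ and with $|\varphi|\le1$, that are admissible with parameters $t(u)$ satisfying $\|t(u)-t(u')\|\asymp|u-u'|$.*

For small $c_0$, this holds in linear instrumental variables with any number of instruments. Fix a bounded law of the regressors $X$ and the instruments that satisfies the rank condition. Let the residual at an interior point $t_0$ equal $\pm1$, with conditional mean $uX'e$ for a small vector $e\ne0$. Then $t(u)=t_0+ue$.

Call $\rho$ *smooth* if it is continuously differentiable in $t$ with derivative bounded by $F$. For smooth $\rho$, admissibility is *stable* in the following sense. Suppose $Q$ is admissible with interior parameter $t_0$. Consider any law whose density with respect to $Q$ is uniformly close enough to one, and whose moment vanishes at a point close enough to $t_0$. That law is admissible, with a smaller fixed constant. Indeed, on a small ball around $t_0$ its Jacobian is uniformly close to a fixed matrix of full column rank, and outside that ball its moment is bounded away from zero.

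Consequently, for small $c_0$, Assumption 4 holds in every smooth model with $q=p$ that is *nondegenerate*. By this we mean that some admissible $P_0$ has an interior parameter $t_0$ at which $\rho(Y,t_0)$ is not almost surely zero. Choose a small bounded $\varphi$ with $E_0\varphi=0$ and $E_0[\varphi\rho(Y,t_0)]\ne0$, and apply the implicit function theorem.

We use Le Cam's method in the following form. Suppose that two priors each give mass at least $0.9$ to $\mathcal P(S)$ and have fixed parameter lists at distance at least $2\gamma$. If the Kullback–Leibler divergence between their sample distributions is at most $1/8$, then $R_n(S)\ge\gamma/4$. In all our priors, $Z$ is uniform and the regimes are unions of leaves of an axis-parallel tree.

The first construction uses one spatial scale. For an integer $D\ge1$, put

$$r_{n,D}=\max\Big\{n^{-1/2},\ \left(\lambda^{D-1}/n\right)^{\frac1{2+d(D-1)}}\Big\}.$$

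When $\lambda\le1$, we have $r_{n,K}=r_n$.

**LEMMA 2.** *Let $\theta_1^*,\dots,\theta_K^*$ be distinct. For each $l$, let $\mathcal Q_l$ be a finite nonempty set of laws whose mixtures are all admissible with parameter $\theta_l^*$. Put $\mathcal Q=\bigcup_l\mathcal Q_l$. Suppose that for each small $\delta>0$ and each $Q\in\mathcal Q_1$ there is a law $Q^\delta$, and that the following hold.*

*(a) All mixtures of the $Q^\delta$ are admissible with one parameter $\theta_1^\delta$, and $\|\theta_1^\delta-\theta_1^*\|\asymp\delta$.*

*(b) All these laws have densities in $[c,C]$ with respect to one law. The densities of $Q^\delta$ and $Q$ differ by at most $C\delta$.*

*(c) Each product measure $(Q^\delta)^{\otimes(D-1)}$ is a linear combination of the measures $\widetilde Q^{\otimes(D-1)}$, $\widetilde Q\in\mathcal Q$.*

*Then $R_n(S)\ge c\,r_{n,D}$ for small $c_0$ and $\lambda\le1$. This remains true if $\theta^0$ is restricted to any fixed neighborhood of $\theta^*$.*

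*Proof:* Fix $Q_l\in\mathcal Q_l$. Divide the cube into $K$ equal slabs carrying the laws $Q_l$. Replacing $Q_1$ by $Q_1^\delta$ gives divergence at most $Cn\delta^2$, so $R_n(S)\ge cn^{-1/2}$.

It remains to treat $r=r_{n,D}>n^{-1/2}$. In this case $D\ge2$ and $r\le\lambda^{1/d}$. Let $1/h=\lceil S/r\rceil$ and $\varepsilon=\eta r$, where $\eta$ is a small constant. Then $nh^d\le1$. Use $K$ slabs that are unions of fine cubes, each slab having volume at least $1/(2K)$. Set $Q^\delta=Q$ for $Q\notin\mathcal Q_1$.

*The priors.* Under the first prior, each fine cube in slab $l$ independently draws an index $Q$ with probability

$$w_{lQ}=(1-\varepsilon)\mathbf 1\{Q=Q_l\}+\varepsilon/\#\mathcal Q$$

and receives the law $Q^\delta$. By (b), (c) and the equivalence of norms in finite dimension, there are numbers $w'_{lQ}=w_{lQ}+O(\delta)$ such that

$$\sum_Qw_{lQ}(Q^\delta)^{\otimes(D-1)}=\sum_Qw'_{lQ}Q^{\otimes(D-1)}. \tag{4.1}$$

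Integrating (4.1) shows that they sum to one. Take $\delta$ to be a small constant multiple of $\varepsilon$. Then they are nonnegative and $w'_{lQ_l}\ge1-2\varepsilon$. Under the second prior, each fine cube in slab $l$ independently receives $Q$ with probability $w'_{lQ}$.

*Membership in the class.* Call a fine cube exceptional if its index differs from that of its slab. Under either prior, the exceptional cubes have expected total volume at most $2\varepsilon$ and expected total surface area at most $4d\varepsilon/h\le8d\eta S$. The slabs contribute area $K-1\le S/2$.

For small $\eta$, Markov's inequality shows that with probability at least $0.9$ the boundary has area at most $S$ and every regime has volume at least $1/(4K)$. Assumption 2(ii) follows from the admissibility of mixtures and the separating hyperplane theorem.

*Divergence.* Given the covariates, different fine cubes are independent. By (4.1), a cube containing $k<D$ observations has the same distribution under both priors. For any $k$, its two densities are at least $c^k$ and differ by at most $C^k\varepsilon$. Its divergence is therefore at most $C^k\varepsilon^2$. Since $k$ is binomial with parameters $n$ and $h^d$,

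$$E[C^k\mathbf 1\{k\ge D\}]\le E\Big[C^k\tbinom kD\Big]\le C^D(nh^d)^D(1+Ch^d)^n .$$

Summing over the $h^{-d}$ cubes, the total divergence is at most

$$C\varepsilon^2n(nh^d)^{D-1}\le C\eta^2r^2n(r^d/\lambda)^{D-1}=C\eta^2 .$$

For small $\eta$ this is below $1/8$, while the parameter lists are at distance at least $c\delta\asymp r$. *Q.E.D.*

**THEOREM 2.** *Under Assumption 4, for small $c_0$, all large $n$ and all $S\ge2K$, we have $R_n(S)\ge cr_n$. Together with Theorem 1, this gives $R_n(S)\asymp r_n$.*

*Proof:* Fix distinct nodes $u_1,\dots,u_K\in(-1/2,1/2)$.

Suppose first that $\lambda\le1$. Apply Lemma 2 with $D=K$, $\mathcal Q_l=\{P_{u_l}\}$ and $Q^\delta=P_{u_1+\delta}$. Condition (c) follows by Lagrange interpolation, because $P_u^{\otimes(K-1)}$ is a polynomial of degree at most $K-1$ in $u$.

Now let $\lambda>1$. We need priors whose moments match at two scales simultaneously.

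*Step 1: Two quadrature rules.* Let $\mu_a=K^{-1}\sum_lu_l^a$. Consider the map from $K$ weights and $K$ nodes to the moments of orders $0,\dots,2K-1$. At positive weights and distinct nodes its Jacobian is invertible, since a polynomial of degree at most $2K-1$ with $K$ double roots is zero.

By the inverse function theorem, for small $\delta$ there are nodes $v_j=u_j+O(\delta)$ and weights $\pi_j=1/K+O(\delta)$ such that

$$\sum_j\pi_jv_j^a=\mu_a\quad(0\le a\le2K-2),\qquad\sum_j\pi_jv_j^{2K-1}=\mu_{2K-1}+\delta. \tag{4.2}$$

The first $K$ equations determine the weights as smooth functions of the nodes. The last equation therefore forces $\max_j|v_j-u_j|\ge c\delta$.

Let $L_1,\dots,L_K$ be the Lagrange polynomials for the nodes $v_j$. Define

$$w_{lj}=(1-\varepsilon)\mathbf 1\{j=l\}+\varepsilon/K,\qquad w'_{lj}=(1-\varepsilon)L_j(u_l)+\varepsilon\pi_j .$$

The rows of both arrays sum to one, and $w'_{lj}=w_{lj}+O(\delta)$. Take $\delta$ to be a small constant multiple of $\varepsilon$. Then $w'_{lj}\ge0$ and $w'_{ll}\ge1-2\varepsilon$.

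*Step 2: The priors.* Set

$$1/H=\lceil S/(2d)\rceil,\qquad H/h=\lceil1/r_n\rceil,\qquad\varepsilon=\eta r_n .$$

Give the coarse cubes independent uniform labels $l\in\{1,\dots,K\}$. Given these labels, the fine cubes receive independent laws. The law is $P_{u_j}$ with probability $w_{lj}$ under the first prior, and $P_{v_j}$ with probability $w'_{lj}$ under the second.

The coarse faces have total area at most $S/2$. There are at least $cn$ coarse cubes, so with probability tending to one each coarse label occupies volume at least $1/(2K)$. The fine cubes with $j\ne l$ have expected volume at most $2\varepsilon$ and expected surface area at most $C\eta S$. As in Lemma 2, both priors give mass at least $0.9$ to $\mathcal P(S)$ for small $\eta$ and large $n$.

*Step 3: Exact matching.* Put $M_a(l)=\sum_jw_{lj}u_j^a$ and $M'_a(l)=\sum_jw'_{lj}v_j^a$. Interpolation and (4.2) give

$$M'_a(l)=M_a(l)=(1-\varepsilon)u_l^a+\varepsilon\mu_a\qquad(a\le K-1). \tag{4.3}$$

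Next let $K\le a\le2K-2$, and let $A$ be a polynomial of degree at most $2K-2-a$. Applying (4.2) to $AL_j$ gives $K^{-1}\sum_lA(u_l)L_j(u_l)=\pi_jA(v_j)$. Multiply by $v_j^a$, sum over $j$, and apply (4.2) to $A(u)u^a$. This yields

$$\sum_lA(u_l)M'_a(l)=\sum_lA(u_l)M_a(l). \tag{4.4}$$

Condition on the covariates, and consider a coarse cube whose fine cubes contain $k_1,k_2,\dots$ observations. Expand the factors $1+u\varphi(Y_i)$ in its density. The coefficients are the numbers

$$K^{-1}\sum_l\prod_bM_{a_b}(l),\qquad0\le a_b\le k_b,$$

with $M'$ in place of $M$ under the second prior.

If every $k_b\le K-1$, the coefficients agree by (4.3). If $\sum_bk_b\le2K-2$, at most one exponent $a$ is $K$ or more. By (4.3), the other factors then form a polynomial in $u_l$ of degree at most $2K-2-a$, and the coefficients agree by (4.4).

Thus the two distributions agree unless the coarse cube holds at least $2K-1$ observations, $K$ of which share a fine cube.

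*Step 4: Divergence.* Given the covariates, coarse cubes are independent. As before, one containing $k$ observations contributes at most $C^k\varepsilon^2$. Bound the indicator of the event at the end of Step 3 by the number of ordered $(2K-1)$-tuples in the cube whose first $K$ members share a fine cube. The total divergence is then at most

$$C\varepsilon^2n^{2K-1}(hH)^{d(K-1)}(1+CH^d)^n\le C\eta^2\,\frac{n\,r_n^{2+d(K-1)}}{\lambda^{2K-2}}\le C\eta^2 .$$

Here we used $H\le C/S$, $h\le Cr_n/S$ and $nH^d\le C$. The parameter lists $(t(u_j))_j$ and $(t(v_j))_j$ are at distance at least $c\delta\asymp r_n$. Taking $\eta$ small completes the proof. *Q.E.D.*

These priors place small islands of one regime inside another. Theorem 2 therefore need not apply to smaller classes that impose a minimum size on the true leaves.

### 4.2 Honest trees and forests

Consider binary outcomes with $\rho(y,t)=y-t$ and $\Theta=[0,1]$. Let $\theta_1^0$ be the smallest regime mean. Theorem 1 estimates it with error $O(r_n)$.

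Call $\widetilde\theta_1=\sum_i\alpha_iY_i$ an *honest average* if $\alpha_i\ge0$, $\sum_i\alpha_i=1$, and $\alpha_i$ does not depend on $Y_i$. The weight may depend on all the covariates, the other outcomes and independent randomization. This covers every tree whose decisions to split, discard and pool leaves are made without the outcomes being averaged. It also covers every forest of such trees.

**THEOREM 3.** *For small $c_0$, large $n$ and $e_n\ge n^{-1/2}$, every honest average satisfies*

$$\sup_{P\in\mathcal P(S)}E_P|\widetilde\theta_1-\theta_1^0|\ge c\,e_n\,n^{-4/\log\log n}.$$

*Proof:* Take equally spaced means in $[1/4,3/4]$. Let $1/h=\lceil\max\{n^{1/d},S\}\rceil$ and $\varepsilon=\eta Sh\asymp e_n$. Use the slabs of Lemma 2. Independently, each fine cube in slab $l$ receives regime $j$ with probability $(1-\varepsilon)\mathbf 1\{j=l\}+\varepsilon/K$.

Since $\varepsilon h^{-d}\ge c\sqrt n$, Chernoff's bound shows that at most $2\varepsilon h^{-d}$ cubes are exceptional, except with probability $e^{-c\sqrt n}$. For small $\eta$, the distribution then belongs to $\mathcal P(S)$.

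Honesty and $\sum_i\alpha_i=1$ give

$$E[\widetilde\theta_1-\theta_1^0]=E\sum_i\alpha_i(\theta^0_{g(Z_i)}-\theta_1^0)\ge c\,E\sum_i\alpha_i\Pr(g(Z_i)\ne1\mid\text{data}),$$

where expectations include the prior. In every fine cube, the prior odds against regime 1 are at least $\varepsilon/2$. Each observation in that cube lowers them by a factor of at most three, and observations elsewhere do not change them.

There are at least $n$ fine cubes. With probability tending to one, none contains more than $k=3\log n/\log\log n$ observations. On that event every posterior probability in the display is at least $3^{-k}\varepsilon/4$. This gives the stated bound for the average bias. Distributions outside $\mathcal P(S)$ contribute at most $e^{-c\sqrt n}$ to it. *Q.E.D.*

In the middle phase, $e_n/r_n=(ne_n^2)^{1/(2+d(K-1))}$. Honest forests therefore lose a power of $n$ there whenever $e_n$ exceeds $n^{-1/2}$ by a power of $n$.

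## 5 Extensions

### 5.1 Overidentified models

Moment trees reject a leaf when its moment conditions have no solution. This suggests that overidentifying restrictions might lower the price of an unknown partition. We answer this for two classes of models. In the first, additional moments do not improve the rate.

**THEOREM 4.** *Let $\rho$ be smooth. Let $Q_1,\dots,Q_K$ be admissible with distinct interior parameters $\theta_l^*$, and have densities in $[c,C]$ with respect to a law $P_0$. Suppose that the constant function and the $Kq$ coordinates of $\rho(Y,\theta_1^*),\dots,\rho(Y,\theta_K^*)$ are linearly independent under $P_0$. Then, for small $c_0$ and $\lambda\le1$, the minimax risk is of order $r_n$, even if $\theta^0$ is restricted to any fixed neighborhood of $\theta^*$.*

*Proof:* The upper bound is Theorem 1. We verify Lemma 2 with $D=K$.

By linear independence, there are bounded functions $\chi_j(y)\in\mathbb R^q$ with $E_0\chi_j=0$ and $E_0[\rho(Y,\theta_l^*)\chi_j']=\mathbf 1\{l=j\}I$. Let $\mathcal A$ consist of the affine combinations of the $Q_l$ plus the signed measures $\sum_j(x_j'\chi_j)P_0$. Let $\mathcal A_j$ be the affine subspace on which $\int\rho(y,\theta_j^*)\,dQ=0$.

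For $Q\in\mathcal A$, put $\kappa_j=-\big(\int\rho(y,\theta_j^*)\,dQ\big)'\chi_j\,P_0$. A $K$-fold difference annihilates polynomials of degree $K-1$, so

$$\sum_{I\subset\{1,\dots,K\}}(-1)^{\#I}\Big(Q+\sum_{j\in I}\kappa_j\Big)^{\otimes(K-1)}=0 .$$

The measure in parentheses lies in $\mathcal A_j$ for every $j\in I$. Hence $Q^{\otimes(K-1)}$ is in the span of the $(K-1)$th powers of members of $\bigcup_j\mathcal A_j$.

A polynomial that vanishes on an open subset of $\mathcal A_j$ vanishes on all of it. The powers of members of $\mathcal A_j$ are therefore spanned by those of finitely many members arbitrarily close to $Q_j$. Let these members, together with $Q_j$, form $\mathcal Q_j$.

Fix a unit vector $e$ and put $\theta_1^\delta=\theta_1^*+\delta e$. For $Q\in\mathcal Q_1$, define

$$Q^\delta=Q+(x'\chi_1)P_0,\qquad x=-\big(E_0[\rho(Y,\theta_1^\delta)\chi_1']\big)^{-1}E_Q\rho(Y,\theta_1^\delta)=O(\delta).$$

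This law belongs to $\mathcal A$, which gives (c), and it satisfies (b). Its moment vanishes at $\theta_1^\delta$. Stability gives (a) and the admissibility of mixtures from each $\mathcal Q_j$. *Q.E.D.*

Linear relations among the moments at different parameter values can change the exponent. Consider the minimum distance model $\rho(y,t)=y-\psi(t)$, with $y\in\mathbb R^q$. Suppose that $\psi$ is analytic on a connected open set containing $\Theta$, and that $\|\psi(t)-\psi(t')\|\ge c\|t-t'\|$ on $\Theta$.

Let $\mathcal V_a$ be the space of functions $A\circ\psi$, where $A$ is a polynomial of degree at most $a$. Define

$$D=\min\{a:\dim\mathcal V_a\ge K+p\}.$$

Since $\psi$ has rank $p$, we have $\dim\mathcal V_a\ge\binom{a+p}{p}$, and so $1\le D\le K$.

**THEOREM 5.** *In this minimum distance model, the following holds for almost every $\theta^*\in\Theta^K$ and small $c_0$. If $\theta^0$ is restricted to a sufficiently small fixed neighborhood of $\theta^*$ and $\lambda\le1$, the minimax risk is of order $r_{n,D}$.*

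*Proof:* For $a\ge1$, the value and the $p$ partial derivatives at an interior point are independent functionals on $\mathcal V_a$. A nonzero analytic function vanishes only on a null set. Adding the value at almost any further point therefore raises the rank of a set of functionals, unless the rank is already full. For almost every $\theta^*$ and every $a\ge1$, it follows that:

- the $K$ values at $\theta_1^*,\dots,\theta_K^*$ have rank $\min\{K,\dim\mathcal V_a\}$;
- together with the derivatives at any one $\theta_l^*$, they have rank $\min\{K+p,\dim\mathcal V_a\}$.

*Upper bound.* For $\theta$ near $\theta^*$, the second property supplies polynomial maps $A_l(\cdot;\theta):\mathbb R^q\to\mathbb R^p$ of degree at most $D$, with coefficients smooth in $\theta$. They can be chosen so that $t\mapsto A_l(\psi(t);\theta)$ vanishes at every $\theta_j$ and has identity Jacobian at $\theta_l$. Put $U_l(x;\theta)=\prod_{j\ne l}\|x-\psi(\theta_j)\|^2$.

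Now call a coarse cube usable if it has exactly $D+2K-2$ observations, the first $D$ of them in one fine cube. Estimate $A_l$ from those $D$ observations and $U_l$ from the others, using a different observation for each factor of a monomial. Let $\widehat T_l(\theta)$ be the sum of the products over usable cubes, divided by

$$N=\frac{\nu^{D+2K-2}h^{d(D-1)}H^{d(2K-2)}}{(D+2K-2)!} .$$

With $H$ as in Theorem 1, $N\asymp n(nh^d)^{D-1}$, and (3.1) holds as before. Write $b=\max_l\|\theta_l-\theta_l^0\|$. Taylor expansion gives

$$A_l(\psi(\theta_l^0);\theta)=\theta_l^0-\theta_l+O(b^2),\qquad U_l(\psi(\theta_l^0);\theta)\ge c .$$

For $j\ne l$, it gives $A_l(\psi(\theta_j^0);\theta)=O(b)$ and $U_l(\psi(\theta_j^0);\theta)=O(b^2)$. The four cases in Lemma 1 then yield

$$E\widehat T_l(\theta)=\gamma_l(\theta)(\theta_l^0-\theta_l)+O\big(b^2+b\,\iota(H)+\iota(h)\big),\qquad\gamma_l(\theta)\ge c .$$

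Take the neighborhood and $c_1$ small, and minimize $\max_l\|\widehat T_l(\theta)\|$ over the neighborhood. The risk is at most $C(Sh+N^{-1/2})$. Optimizing over $h\le H$ gives $Cr_{n,D}$.

*Lower bound.* Choose $M\ge2q\sup_\Theta\|\psi\|$. Let $Q_t$ give probability $(1\pm q\psi_i(t)/M)/(2q)$ to $\pm M$ times the $i$th unit vector. This law has mean $\psi(t)$, and its density is affine in $\psi(t)$. We apply Lemma 2 with $\mathcal Q_l=\{Q_{\theta_l^*}\}$. If $D=1$, condition (c) is vacuous, and any perturbation $\theta_1^\delta=\theta_1^*+\delta e$ will do.

Suppose $D\ge2$. The functions in $\mathcal V_{D-1}$ that vanish at every $\theta_l^*$ form a space $\mathcal I$ of dimension less than $p$, by the first rank property. By the second, no nonzero member of $\mathcal I$ has zero gradient at $\theta_1^*$. The common zeros of $\mathcal I$ near $\theta_1^*$ therefore form a manifold of positive dimension.

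Choose $\theta_1^\delta$ on this manifold at distance $\delta$ from $\theta_1^*$. Evaluation at $\theta_1^\delta$ annihilates $\mathcal I$, so on $\mathcal V_{D-1}$ it is a linear combination of the evaluations at the $\theta_l^*$. Every probability under $Q_t^{\otimes(D-1)}$ belongs to $\mathcal V_{D-1}$ as a function of $t$. Hence (c) holds with $Q^\delta=Q_{\theta_1^\delta}$. *Q.E.D.*

For example, suppose that $1,\psi_1,\dots,\psi_q$ are linearly independent. Then $D=1$ exactly when $q-p\ge K-1$. In the setting of Theorem 5 with $d\ge3$, root-$n$ estimation thus requires one overidentifying restriction for each competing regime, and that many suffice.

Additional parameters can also help. For a three-dimensional mean, $D=2$ for $2\le K\le7$, so seven generic regimes have the same local rate as two.

### 5.2 Unknown number of regimes or boundary area

**THEOREM 6.** *Suppose that $r_n\to0$. The following hold uniformly over $\mathcal P(S)$.*

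*(a) If $S$ is known but only a fixed bound $K\le\bar K$ is available, one can estimate $K$ consistently and the parameters with error $O_p(r_n)$.*

*(b) If $K$ is known but $S$ is not, one can estimate the parameters with error $O_p(r_n\log^2n)$.*

*Proof:* (a) Use the coarse grid of Theorem 1, with $c_1$ small enough for all $K\le\bar K$. For $J\le\bar K$ and $\theta\in\Theta^J$, sum

$$\prod_{j=1}^J\rho(Y_{B,2j-1},\theta_j)'\rho(Y_{B,2j},\theta_j)$$

over the coarse cubes with exactly $2J$ observations. Divide by $N_J=\nu^{2J}H^{d(2J-1)}/(2J)!$ to obtain $\widehat V_J(\theta)$. As in (3.1), it is uniformly within $O_p(N_J^{-1/2})$ of

$$V_J(\theta)=\sum_B|B|\,e^{-\nu\int_Bf}\prod_{j=1}^J\Big\|\frac1{|B|}\int_Bm(z,\theta_j)f(z)\,dz\Big\|^2 .$$

If $J<K$, some $\theta_l^0$ is at least $c_0/2$ from every $\theta_j$. For a small constant $\eta$, each factor is then bounded below on cubes in which regime $l$ has fraction at least $1-\eta$. These cubes have total volume at least $c_0-\iota(H)/\eta$. Thus $\inf_\theta V_J\ge2c_2$, where $c_2>0$ does not depend on $c_1$ once $c_1$ is small. On the other hand, $V_K(\theta^0)\le C\iota(H)\le c_2/2$ for small $c_1$.

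Let $\widehat K$ be the first $J$ with $N_J\le\log n$ or $\inf_\theta\widehat V_J\le c_2$, and let it be $\bar K$ if there is none. Since $r_n\to0$, we have $N_J\ge cn^{1/(2K-2)}$ for $J<K$. With probability tending to one, every $J<K$ is therefore passed over and $J=K$ is accepted. Apply the estimator of Theorem 1 with $\widehat K$.

(b) We use the method of Lepski (1990). For $S_i=2^{i+1}K$, $0\le i\le2\log_2n$, let $\widehat\theta^{(i)}$ be the estimator of Theorem 1 and $r^{(i)}$ its rate. These rates are nondecreasing in $i$. Select the smallest $i$ such that

$$\Delta(\widehat\theta^{(i)},\widehat\theta^{(j)})\le2r^{(j)}\log^2n\quad\text{for all }j>i .$$

Let $i_0$ be the first index with $S_{i_0}\ge S$. It exists for large $n$, and $r^{(i_0)}\le Cr_n$. By Markov's inequality and a union bound, with probability $1-O(1/\log n)$ every $j\ge i_0$ has error at most $r^{(j)}\log^2n$. On that event the selected index is at most $i_0$, and its error is at most $3r^{(i_0)}\log^2n$. *Q.E.D.*

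## 6 Conclusion

Under Assumptions 1–4, the rate (1.2) is the exact price, up to constants, of not knowing which observations follow which parameters. Outside the root-$n$ phase, the parameters can be learned more accurately by multiplying moments across neighbors than by the honest averages of Theorem 3. They can be learned even when the partition has many more cells than the sample has observations.

We have measured complexity by boundary area. For $d\ge2$, we have not determined the rate over trees that are restricted only by their number of leaves. Nor have we treated zones of positive volume in which regimes mix.
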